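# Gradient Orthogonalization: Optimal Constants and Extremal Spectra for the Critical Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Su's isotropic curvature model, a polar update is exactly optimal once the displacement penalty is steep enough to the right of a kink. Zeng showed that this critical slope, in units of the gradient nuclear norm, is comparable to $(1+F)/\sqrt{\det T}$. Here the eigenvalues of $T$ are the relative singular values and $F=\|T-I\|_F$. The two constants in that estimate differ by a factor above $10^9$. We find the optimal ones: they are $3e^3/(32(1+\sqrt6))=0.54588\ldots$ and $1$. The lower constant is approached when six singular values vanish and the rest are equal. For the upper bound we determine the exact supremum at every value of $F$, which is approached by a single strong direction. We also show that the correction to the determinant equals $\sqrt\pi F/e+O(\|T\|_{\rm op})$ for every spectrum.

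## 1. The Critical Slope and Its Constants

Muon moves a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). Su (2025) proposed a one-step model for deciding when such a move is the best one available. Let the gradient $G=PS$ have $n\ge2$ columns and full column rank, with $P^\top P=I_n$ and $S\succ0$. Put $\tau=\operatorname{tr}S$. The model assigns to an update $Q$ the loss
$$-\langle G,Q\rangle+\mathbb E\,H(\|Q\zeta\|_2),$$
where $\zeta$ is uniform on the unit sphere and $H$ is convex and nondecreasing.

Suppose that $H$ has left slope $0$ and right slope $B$ at some $r_0>0$. Let $B_{\min}$ be the least $B$ for which $r_0P$ is a global minimizer. The criterion of Su (2025) and Xu (2026), as normalized by Zeng (2026, Sec. 2), gives $B_{\min}=\tau K(C)$, where $C=S/\tau$ and
$$K(C)=\inf\{\|f\|_\infty:\ f\ge0,\ \mathbb Ef(\zeta)=1,\ \mathbb E[f(\zeta)\zeta\zeta^\top]=C\}.$$

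**What is known about the threshold?** Write $T=nC$ and $F=\|T-I\|_F$. Zeng (2026, Thm. 3.1) proved
$$c_0(1+F)\le K(C)\sqrt{\det T}\le C_0(1+F),\qquad K(C)\sqrt{\det T}\le\min\{500n,\,800\sqrt{n\|T\|_{\rm op}}\},\tag{1}$$
with $c_0\approx4.6\cdot10^{-5}$ and $C_0=2\cdot10^5$. The same paper solves spectra with two levels exactly. For two macroscopic blocks it obtains $K(C)\sqrt{\det T}\sim\sqrt\pi F/e$. We know of no later improvement of (1).

**How large and how small can the correction be?** Theorem 3.1 gives the best values of $c_0$ and $C_0$, and the best width-independent upper bound at each $F$. Corollary 3.2 replaces both $500$ and $800$ by $\sqrt{\pi/(2e)}+o(1)$, which is optimal. Theorem 3.3 extends the two-block asymptotic, with an error bound, to every spectrum in which no single direction dominates $F$.

**Where do the methods come from?** The number $1/K(C)$ is a zonoid depth (Koshevoy and Mosler, 1997). Our starting point is its standard dual description, familiar from buffered probabilities (Mafusalov and Uryasev, 2018). We write Lagrange conditions by adding an exponential variable to a quadratic form, a device used by Székely and Bakirov (2003). Ambrus and Gárgyán (2026) count the distinct coordinates of a critical simplex section through the zeros of one function. We follow that strategy, with a first-order differential identity in place of their zero-diminishing induction. Comparison for Riccati equations is a standard tool for hypergeometric ratios (Segura, 2024). Theorem 3.3 refines Zeng's test function and Gaussian tilt with a local limit estimate, in the manner of Bahadur and Ranga Rao (1960).

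Section 2 sets up the dual problem. Section 3 states the results, outlines the proof and exhibits the extremal spectra. The appendices contain the remaining proofs.

## 2. Which Density Has the Smallest Cap?

By rotation invariance we may take $T$ diagonal and identify it with $(t_1,\dots,t_n)\in(0,\infty)^n$. From now on its trace is arbitrary unless stated otherwise. Put
$$a_i=t_i-1,\qquad F=\|a\|_2,\qquad J(T)=\tfrac12\sum_i(a_i-\log t_i).$$
At trace $n$ we have $e^{-J}=\sqrt{\det T}$. The symbols $\mathbb E$ and $\mathbb E_T$ refer to $g\sim N(0,I)$ and $g\sim N(0,T)$. A *test* is a function $X=c+\frac12\sum_id_ig_i^2$. For real $q\ge1$ define
$$K_q(T)=\sup_{X:\ \mathbb E_TX>0}\frac{(\mathbb E_TX)^q}{\mathbb EX_+^q}.$$

Appending coordinates to $T$ cannot decrease $K_q$. By Jensen's inequality, appending ones leaves it unchanged, and $K_q(\mathbf 1)=1$. Since $(1+y/q)_+^q$ increases with $q$ to $e^y$,
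$$K_q(T)\text{ is nonincreasing in }q,\qquad K_q(T)\ge e^{J(T)}.\tag{2}$$
For the second claim, take $X=q+\frac12\sum(1-1/t_i)(g_i^2-t_i)$.

**Proposition 2.1 (Optimal test).** *Let $k\ge0$ be an integer, $q=1+k/2$ and $\psi(x)=x^{k/2}\mathbf 1_{x>0}$. Then $K_q$ is finite and continuous. For $T\ne\mathbf 1$ the following hold.*

1. *Exactly one test with $\mathbb E_TX=q$ attains $K_q(T)$. It is characterized by $\mathbb E_\mu g_i^2=t_i$ for all $i$, where $\mu$ is the standard Gaussian law reweighted in proportion to $\psi(X)$. Its coefficients are continuous in $T$, and $\partial_i\log K_q=d_i/2$.*
2. *Its constant term $c$ has the same sign as $k-\sum_ia_i$. In particular, the two vanish together.*
3. *If $k=0$ and $\operatorname{tr}T=n$, then $K(T/n)=K_1(T)$. The normalized indicator of the cone $\{X>0\}$ is an optimal density.*

The exponents $q>1$ describe vanishing singular values. For a vector with $k$ zeros and positive part $T'$, set
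$$\Phi(0_k\oplus T')=\beta_k\,K_{q}(T')\,e^{-J(T')},\qquad q=1+\frac k2,\qquad\beta_k=\frac{\Gamma(q+1)\,e^{q-1}}{q^q}.\tag{3}$$
For empty $T'$ the value is $\beta_k$. Each zero has $a_i=-1$ and is counted in $F$. For positive $T$ of trace $n$ we have $\Phi(T)=K(C)\sqrt{\det T}$. Lemma A.1 shows that $\Phi$ is lower semicontinuous on $[0,\infty)^n$.

## 3. Sharp Bounds for a Given Gradient Spectrum

Put
$$c_*=\frac{3e^3}{32(1+\sqrt6)}=0.54588\ldots,\qquad\gamma=\sqrt{\frac\pi{2e}}=0.7601\ldots$$
Define $\Psi(0)=1$ and, for $F>0$ and a standard normal variable $g$,
$$\Psi(F)=\frac{\sqrt{1+F}\,e^{-F/2}}{\Pr(|g|>z)},\qquad\text{where }z>0\text{ solves }\ \mathbb E[g^2\mid|g|>z]=1+F.$$

**Theorem 3.1 (Optimal constants).** *Let $n\ge2$ and let $C\succ0$ have trace one. With $T=nC$ and $F=\|T-I\|_F$,*
$$c_*(1+F)\ <\ K(C)\sqrt{\det T}\ \le\ \Psi(F)\ \le\ \min\{1+F,\ \gamma(2+F)\}.\tag{4}$$
*Over all $n$ and $C$, the ratio $K(C)\sqrt{\det T}/(1+F)$ has infimum $c_*$ and maximum $1$. For each prescribed $F\ge0$, the supremum of $K(C)\sqrt{\det T}$ is exactly $\Psi(F)$.*

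**Corollary 3.2 (Dependence on width).** *Under the same assumptions,*
$$K(C)\sqrt{\det T}\le\gamma\min\Big\{n+\tfrac32,\ \sqrt{(n+4)\|T\|_{\rm op}}\Big\}.$$
*The supremum of the left side at width $n$ is $\gamma n+O(1)$. Hence $\gamma$ cannot be lowered in either bound.*

**Theorem 3.3 (Exact prefactor).** *There is an absolute constant $C_1$ such that, for all $n$ and $C$ as above,*
$$\Big|K(C)\sqrt{\det T}-\frac{\sqrt\pi}{e}F\Big|\le C_1\|T\|_{\rm op}.$$

**What the bounds say about the slope.** The number $\sqrt{c_*}\,\tau(1+F)/\sqrt{\det T}$ is within a factor $1.36$ of $B_{\min}$ for every full-rank gradient. When $F/\|T\|_{\rm op}\to\infty$,
$$B_{\min}=\frac{\sqrt\pi}{e}\,\frac{\tau F}{\sqrt{\det T}}\,\Big(1+O\big(\|T\|_{\rm op}/F\big)\Big).$$
For a bounded condition number and $F\asymp\sqrt n$, the relative error is $O(n^{-1/2})$.

### Proof outline for Theorem 3.1

We optimize over the spectrum itself. For the upper bound we maximize a slightly penalized version of $\Phi/\Psi(F)$ on $\{\operatorname{tr}T\ge n\}$. For the lower bound we minimize $\Phi/(1+F)$ on $\{\operatorname{tr}T\le n\}$. At a nontrivial extremum the trace constraint is slack, and this fixes the sign of the constant term of the optimal test.

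At such an extremum, the eigenvalues are zeros of a single function. This function solves a linear differential equation with an explicit rational source $L$. Rolle's theorem places a zero of $L$ between neighboring eigenvalues on the same side of one. The sign of $L$ at an eigenvalue decides whether it can be repeated.

A maximizer therefore has at most one eigenvalue different from one. A minimizer consists of zeros, ones, at most one value in $(0,1)$ and at most one value above one. Estimates in one variable then reduce the lower bound to $\min_k\beta_k/(1+\sqrt k)$, which is attained at $k=6$.

### 3.1 One strong direction and six weak directions

Here we prove the sharpness statements and deduce Corollary 3.2 from (4). The flat spectrum has ratio one.

Fix $F>0$ and put $\alpha_n=F\sqrt{1-1/n}$. Let $T_n$ have one eigenvalue $1+\alpha_n$ and all others equal to $1-\alpha_n/(n-1)$. Then $\|T_n-I\|_F=F$, $K_1(T_n)\ge K_1(1+\alpha_n)$ and $J(T_n)\to J(1+F)$. Thus $\liminf\Phi(T_n)\ge\Phi(1+F)$, which equals $\Psi(F)$ by Lemma C.1.

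Next, for $1\le k<n$, condition $\zeta$ on $\zeta_1^2+\dots+\zeta_k^2<\varepsilon$. By Proposition 2.1, this density is optimal for its own second moment; see also Zeng (2026, Prop. D.1). The sum has the $\mathrm{Beta}(k/2,(n-k)/2)$ law. As $\varepsilon\downarrow0$, the first $k$ eigenvalues of $T$ are asymptotic to $n\varepsilon/(k+2)$, and the others tend to $n/(n-k)$. Therefore
$$\Phi\to\frac{\Gamma(\frac k2+1)\Gamma(\frac{n-k}2)}{\Gamma(\frac n2)}\Big(\frac n{k+2}\Big)^{k/2}\Big(\frac n{n-k}\Big)^{(n-k)/2},\qquad F^2\to\frac{kn}{n-k}.\tag{5}$$
As $n\to\infty$, these limits tend to $\beta_k$ and $k$. Since $\beta_6=3e^3/32$, the choice $k=6$ gives the ratio $c_*$.

For the corollary, note that $F^2=\operatorname{tr}T^2-n\le n(\|T\|_{\rm op}-1)\le(n-\frac12)^2$. Cauchy–Schwarz also gives $F+2\le\sqrt{(n+4)\|T\|_{\rm op}}$. With $k=n-1$, the first limit in (5) is $\gamma n+O(1)$.

## 4. Discussion

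**What happens for a positive left slope?** If the left slope satisfies $0<A<n\lambda_{\min}(S)$, then $B_{\min}=A+(\tau-A)K(C_A)$ with $C_A=(S-AI/n)/(\tau-A)$ (Zeng, 2026, Sec. 2). All three results apply to $C_A$.

**Which questions remain?** The constants are optimal uniformly in the width. We do not identify the extremal spectra at a fixed width. The results concern exact optimality for spherical inputs. They do not alter Zeng's separate analysis of the gain lost at a prescribed slope.

**Research disclosure.** This paper was produced by an AI system. The only numerical inputs to the proofs are evaluations of displayed closed-form expressions.

## References

- G. Ambrus and B. Gárgyán. Minimal central slices of the regular simplex. arXiv:2609.12714, 2026.
- R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
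- G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.* 25, 1997.
- A. Mafusalov and S. Uryasev. Buffered probability of exceedance: mathematical properties and optimization. *SIAM J. Optim.* 28, 2018.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- J. Segura. On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573, 2024.
- W. Su. Isotropic curvature model for understanding deep learning optimization: Is gradient orthogonalization optimal? arXiv:2511.00674, 2025.
- G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.
- A. Xu. When is Muon optimal? Radial fragility and minimax geometry. arXiv:2610.21549, 2026.
- S. Zeng. Gradient orthogonalization: Optimality thresholds and one-step gain gaps. arXiv:2611.35745, 2026.

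## Guide to the Appendices

**Variational structure (A–B).** Appendix A proves Proposition 2.1 and semicontinuity. Appendix B derives the differential identity.

**The optimal bounds (C–E).** Appendix C proves the upper bounds in (4). Appendices D and E prove the lower bound.

**The prefactor (F).** Appendix F proves Theorem 3.3.

## A. The Optimal Test and Vanishing Eigenvalues

*Proof of Proposition 2.1.* We minimize the convex function
$$U(d,T)=\mathbb E\Big(q+\tfrac12\sum_id_i(g_i^2-t_i)\Big)_+^q.$$
For $d\neq0$ the sum is positive on an open set. By homogeneity and compactness, $U$ is coercive in $d$, locally uniformly in $T$. Its minimum is therefore attained, positive and continuous in $T$. Since $\Pr(X=0)=0$, the function $U$ is $C^1$. The equation $\nabla_dU=0$ is the stated moment condition.

Suppose $X$ and $X'$ both minimize. If $q>1$, equality in the convexity inequality forces $X=X'$ on an open set, hence everywhere. If $q=1$, it forces $XX'\ge0$. In this case $X$ takes both signs, since otherwise $T=\mathbf 1$. As an affine function of $(g_i^2)$, $X'$ then vanishes on the zero hyperplane of $X$, and the normalization gives $X'=X$.

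Uniqueness and coercivity make the minimizer continuous. The envelope theorem and $\mathbb E_\mu X=q$ give
$$\partial_i\log K_q=\frac{d_i}2\cdot\frac{q\,\mathbb E\psi(X)}{\mathbb EX_+^q}=\frac{d_i}2.$$

For part 2, write $g=R\zeta$ and $X=R^2(X_0(\zeta)+c/R^2)$. The factor $R^k$ in $\psi(X)$ changes the law of $R^2$ to $\chi^2_{n+k}$. Hence $\sum a_i-k$ is a positive multiple of
$$\mathbb E\big[(Y-n-k)\,\psi(X_0(\zeta)+c/Y)\big],\qquad Y\sim\chi^2_{n+k}\text{ independent of }\zeta.$$
This vanishes if $c=0$. Otherwise the second factor is monotone in $Y$: nonincreasing for $c>0$ and nondecreasing for $c<0$. It is nonconstant for a set of directions of positive measure; when $k=0$ this holds because $X$ takes both signs. The covariance thus has the sign of $-c$.

For part 3, any density $h$ relative to $N(0,I)$ with $\mathbb E[hg_i^2]=t_i$ satisfies $\mathbb E_TX=\mathbb E[hX]\le\|h\|_\infty\mathbb EX_+$ for every test. So
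$$K_1(T)\le\|h\|_\infty.\tag{6}$$
Taking $h=f(g/\|g\|_2)$ gives $K_1(T)\le K(T/n)$. Conversely, the optimal test has $c=0$, so $\{X>0\}$ is a cone. Its normalized indicator is feasible, since the off-diagonal moments vanish by symmetry. Its cap is $1/\Pr(X>0)=1/\mathbb EX_+=K_1(T)$. ∎

**Lemma A.1.** *The function $\Phi$ in (3) is lower semicontinuous on $[0,\infty)^n$.*

*Proof.* For $y\in\mathbb R^n$ and $w\sim N(0,I_n)$, let
$$\mathcal I(T,y)=\mathbb E\Big[\Big(1+\tfrac12\sum y_i(w_i^2-1)\Big)_+e^{-\frac12\sum a_i(w_i^2-1)}\Big].$$
We claim that
$$1/\Phi(T)=\inf_y\mathcal I(T,y).\tag{7}$$
If $t_i>0$, the substitution $g_i=\sqrt{t_i}\,w_i$ turns the weighted law of that coordinate into $e^{J(t_i)}N(0,1)$. If $t_i=0$, the weighted law is $(2\pi e)^{-1/2}dw_i$, and $\mathcal I$ is infinite unless $y_i<0$.

By convexity and symmetry we may take $y_i=-\sigma$ on all $k$ zero coordinates. Integrating them out leaves
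$$\frac{e^{J(T')-k/2}}{\Gamma(q+1)\,\sigma^{k/2}}\ \mathbb EX_+^q,\qquad\text{where }\mathbb E_{T'}X=1+\frac{k\sigma}2.$$
The minimum of $(1+k\sigma/2)^q\sigma^{-k/2}$ is $q^q$. This proves (7).

When $\mathcal I(T,y)$ is finite, $y_i<0$ on every zero coordinate. On the support of the integrand, those coordinates are then bounded by a constant times one plus the norm of the others. Dominated convergence makes $\mathcal I(\cdot,y)$ continuous at $T$. Hence $1/\Phi$ is upper semicontinuous. ∎

## B. A Differential Identity at Stationary Spectra

Let $T=0_k\oplus T'$, with $T'$ positive and $T'\ne\mathbf 1$, and let $q=1+k/2$. Fix $0<m\le1$, with $m=1$ if $k\ge1$. In this appendix $X=c+\frac12\sum d_jg_j^2$ is $m$ times the optimal test for $K_q(T')$. Thus $\mathbb E_{T'}X=m+k/2$.

For $\lambda\ge0$, call $T$ *$(\lambda,m)$-stationary* if $\vartheta:=\lambda F^2/2<m$ and
$$d_j=\delta(t_j)\ \text{ whenever }t_j>0,\qquad\delta(t):=\frac{(t-1)(1+\lambda t)}t.$$
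With $z=\delta(t)$, define
$$W(t)=e^{-c/z}\,|z|^{-k/2}\prod_{t_j>0}|1-d_j/z|^{1/2},$$
$$L(t)=\frac{\lambda^2}2\sum_{j=1}^n\frac{a_j^2(t-t_j)}{1+\lambda tt_j}-\lambda(2+\lambda t)-\frac{1-m}t-(m-\vartheta)\frac{1+\lambda t}{t-1}.\tag{8}$$

The *left nodes* are $0$, the values $t_j\in(0,1)$, and also $1$ if $c<0$. The *right nodes* are the values $t_j>1$, and also $1$ if $c>0$.

**Lemma B.1 (Interlacing).** *Let $T$ be $(\lambda,m)$-stationary. If $x<y$ are consecutive left nodes or consecutive right nodes, then*
$$\int_x^y\frac{t\,W(t)L(t)}{(1+\lambda t)^2}\,dt=0.\tag{9}$$
*In particular, $L$ has a zero in $(x,y)$. Moreover, $L(t)/(1+\lambda t)$ is strictly increasing on $(0,1)$.*

*Proof.* Let $\xi$ be an independent standard exponential variable. Put
$$\psi_z(x)=\mathbb E\psi(x+z\xi),\qquad M(z)=\frac{\mathbb E\psi_z(X)}{\mathbb E\psi(X)}.$$
Size-biasing $g_j^2/2$ adds an independent copy of $\xi$ to it. The moment condition therefore reads $M(d_j)=t_j$. Also $M(0)=1$. For $z\ne0$, differentiating the density of $z\xi$ gives
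$$zM'(z)=\mathbb E[(\xi-1)\psi(X+z\xi)]\big/\mathbb E\psi(X).\tag{10}$$
Thus $M'(z)$ is jointly continuous in $z\ne0$ and the coefficients of $X$. It is positive, because $x\mapsto\mathbb E\psi(X+x)$ is nondecreasing and nonconstant on each half-line.

For $z\ne0$ the function $\psi_z$ is locally Lipschitz, with $\psi_z'=(\psi_z-\psi)/z$ away from zero. The convolution formula for two exponential laws gives $\mathbb E\psi_z(x+d\xi)=(z\psi_z(x)-d\psi_d(x))/(z-d)$. Combining these,
$$\mathbb E\psi_z'(x+d\xi)=\frac{\psi_z(x)-\psi_d(x)}{z-d}\qquad(d\ne z).$$
Homogeneity gives $z\partial_z\psi_z(x)+x\psi_z'(x)=\frac k2\psi_z(x)$. Substitute $x=X$, take expectations and size-bias each $g_j^2$. This yields
$$zM'(z)+c\,\frac{M(z)-1}z+\frac12\sum_{t_j>0}d_j\frac{M(z)-t_j}{z-d_j}=\frac k2M(z).$$

Set $D(t)=M(\delta(t))-t$ and $a=t-1$. We have
$$\delta(t)-\delta(s)=\frac{(t-s)(1+\lambda ts)}{ts},\tag{11}$$
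so the last equation becomes
$$\frac{a(1+\lambda t)}{1+\lambda t^2}\Big(D'+\frac{W'}WD\Big)=\mathcal R:=\frac k2-\frac{a(1+\lambda t)}{1+\lambda t^2}-\frac12\sum_{t_j>0}\frac{d_jt_j}{1+\lambda tt_j}-\frac c{1+\lambda t}.$$
The number $a_j(1+\lambda t_j)$ equals $d_jt_j$ when $t_j>0$ and $-1$ when $t_j=0$. Hence $c=m-\frac12\sum_{j=1}^na_j(1+\lambda t_j)$, and
$$(1+\lambda t)(1+\lambda t^2)\mathcal R=-a(1+\lambda t)^2-m(1+\lambda t^2)+\frac{\lambda t}2\sum_{j=1}^na_j^2\,\frac{(1+\lambda t_j)(1+\lambda t^2)}{1+\lambda tt_j}.$$
The last fraction equals $1+\lambda t+\lambda a(t-t_j)/(1+\lambda tt_j)$. Also $1+\lambda t^2=t(1+\lambda t)-a$. The right side is therefore $taL(t)$, and
$$(WD)'=\frac{t\,WL}{(1+\lambda t)^2}.\tag{12}$$

The product $WD$ tends to zero at every node:

- At $t_j\notin\{0,1\}$, both factors vanish.
- As $t\downarrow0$, we have $z\to-\infty$, so $D\to0$ and $W$ stays bounded.
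- As $t\to1$ from the side on which $1$ is a node, $e^{-c/z}$ decays faster than every power of $|z|$.

This proves (9). Finally,
$$\frac{L(t)}{1+\lambda t}=-\lambda-\frac\lambda{1+\lambda t}\Big[1+\frac\lambda2\sum_j\frac{a_j^2(t_j-t)}{1+\lambda tt_j}\Big]-\frac{1-m}{t(1+\lambda t)}+\frac{m-\vartheta}{1-t}.\tag{13}$$
On $(0,1)$ the bracket is nonincreasing and at least $1-\vartheta t>0$. Every term of (13) is thus nondecreasing, and the last is strictly increasing. ∎

Let $\Theta>0$ be $C^1$ on $(0,\infty)$, with $\theta:=F\Theta'(F)/\Theta(F)\in(0,1)$. Holding the $k$ zeros fixed, consider
$$f(T)=\log K_q(T')-J(T')/m-\log\Theta(F).$$

**Lemma B.2 (Extremal spectra).** *Suppose $T$, with $T'\ne\mathbf 1$, maximizes $f$ on $\{\operatorname{tr}T\ge n\}$ or minimizes it on $\{\operatorname{tr}T\le n\}$. Then $\operatorname{tr}T\ne n$, and $T$ is $(\lambda,m)$-stationary with $\lambda=2m\theta/F^2$.*

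- *At a maximum, $c<0$, and each repeated value $s\notin\{0,1\}$ has $L(s)\ge0$.*
- *At a minimum, $c>0$, and each repeated value $s\notin\{0,1\}$ has $L(s)\le0$.*

*Proof.* If $\operatorname{tr}T=n$, then $c=0$ by Proposition 2.1. The derivative of $f$ along $T'\mapsto(1+\varepsilon)T'$ is then
$$q-\frac k{2m}-\theta=1-\theta>0.$$
This contradicts either extremal property. So the constraint is slack, and $\nabla f=0$ is the stationarity condition, with $\vartheta=m\theta$. Proposition 2.1 also gives the sign of $c$.

Let $s$ have multiplicity $\ell\ge2$. Near $s$ we have $W'/W=\ell/(2(t-s))+O(1)$. Dividing (12) by $W$ and letting $t\to s$ gives
$$(1+\ell/2)\big[M'(\delta(s))\,\delta'(s)-1\big]=\frac{sL(s)}{(1+\lambda s)^2}.$$
Replace two copies of $s$ by $s+\varepsilon$ and $s-\varepsilon$. Let $M_\varepsilon,d_1,d_2$ belong to the new test. Then $M_\varepsilon(d_1)-M_\varepsilon(d_2)=2\varepsilon$. By the mean value theorem and the continuity in (10), $(d_1-d_2)/2\sim\varepsilon/M'(\delta(s))$. Consequently
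$$m\frac{df}{d\varepsilon}=\varepsilon\Big(\frac1{M'(\delta(s))}-\delta'(s)+o(1)\Big).$$
If $L(s)\ne0$, this has the sign of $-L(s)$ for small $\varepsilon>0$. ∎

## C. A Single Strong Direction Gives the Upper Bound

**Lemma C.1.** *In one dimension $\Phi(1+F)=\Psi(F)$. For $F>0$ we have $0<\Psi'/\Psi\le1/(1+F)$. Moreover, $1\le\Psi(F)\le\min\{1+F,\gamma(2+F)\}$.*

*Proof.* Write $t=1+F$ and let $\varphi$ be the normal density. Integration by parts gives $F=2z\varphi(z)/\Pr(|g|>z)$. Let $\omega=t-z^2$ be the mean excess of $g^2$ over $z^2$. The test $(g^2-z^2)/\omega$ satisfies the moment condition of Proposition 2.1. Thus $K_1(t)=1/\Pr(|g|>z)$, so $\Phi(t)=\Psi(F)$ and
$$\frac{\Psi'}\Psi=\frac1\omega-\frac F{2t}.$$

The reciprocal hazard rate of $g^2$ at $x$ is $\int_0^\infty(1+y/x)^{-1/2}e^{-y/2}\,dy$. It increases to $2$, and at $x=z^2$ it equals $2z^2/F$. Hence $2z^2/F\le\omega<2$. Substituting $z^2=t-\omega$ gives
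$$\frac{2t}{F+2}\le\omega<2.$$
This proves the derivative bounds, and with them $1\le\Psi\le1+F$.

For $F\le2$ we have $1+F\le\frac34(2+F)<\gamma(2+F)$. For $F\ge2$,
$$1<z^2\le\frac{tF}{F+2}=F-1+\frac2{F+2}.$$
Since $e^x/x$ increases on $[1,\infty)$, and $e^y\le1/(1-y)$ for $y<1$,
$$\Psi^2=\frac\pi2\,tF^2\,\frac{e^{z^2-F}}{z^2}\le\gamma^2F(F+2)e^{2/(F+2)}\le\gamma^2(F+2)^2.\qquad∎$$

**Theorem C.2.** *If $T\in(0,\infty)^n$ and $\operatorname{tr}T\ge n$, then $\Phi(T)\le\Psi(F)$.*

*Proof.* Fix $m<1$ and put $f=\log K_1-J/m-\log\Psi(F)$. It suffices to show $f\le0$ and then let $m\uparrow1$.

First apply (6) to a product density. For $t_i>1$ use the optimal density of Lemma C.1, whose cap is at most $t_ie^{J(t_i)}$. For $t_i\le1$ use the uniform law on $[-\sqrt{3t_i},\sqrt{3t_i}]$, whose cap relative to $N(0,1)$ is at most $4e^{J(t_i)}$. Thus
$$\log K_1\le J+\sum_i\log(4+t_i).$$
It follows that $f\to-\infty$ as $J\to\infty$, so $f$ attains its maximum on $\{\operatorname{tr}T\ge n\}$. Since $f(\mathbf 1)=0$, we may assume that the maximizer is not $\mathbf 1$. By Lemma B.2 it is stationary, with $c<0$.

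Both $0$ and $1$ are left nodes. An eigenvalue in $(0,1)$ would force two zeros of $L$ in that interval, which Lemma B.1 excludes. So all $t_j\ge1$. Let $s_1$ be the smallest eigenvalue above one. By (8), $L(s_1)<0$, so $s_1$ is simple.

Suppose there is a next value $s_2>s_1$, and label the coordinates so that $t_1=s_1$ and $t_2=s_2$. On $(s_1,s_2)$,
$$L(t)<\frac{\lambda^2}2\Big[\frac{a_1^2(t-s_1)}{1+\lambda ts_1}-\frac{a_2^2(s_2-t)}{1+\lambda ts_2}\Big].$$
Applying (11) to the first two factors of the product in $W$ gives
$$\frac{tWL}{(1+\lambda t)^2}<V(t)\sqrt{(t-s_1)(s_2-t)}\,\Big[a_1^2\rho\,(t-s_1)-\frac{a_2^2}\rho(s_2-t)\Big],$$
where
$$\rho=\sqrt{\frac{1+\lambda ts_2}{1+\lambda ts_1}},\qquad V(t)=\frac{\lambda^2e^{-c/z}}{2\sqrt{s_1s_2}\;z(1+\lambda t)^2}\prod_{j\ge3}|1-d_j/z|^{1/2}.$$
The function $V$ is positive and decreasing, because $c<0$ and each $d_j$ with $j\ge3$ is either zero or larger than $z$. Also $\rho\le s_2/s_1\le a_2/a_1$, so the last bracket is at most $a_1a_2(2t-s_1-s_2)$. Pairing $t$ with $s_1+s_2-t$ shows that the integral over $(s_1,s_2)$ is negative. This contradicts (9).

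The maximizer is therefore $(1+F,1,\dots,1)$. There $f=(1-1/m)J\le0$. ∎

## D. Estimates in One Variable

In this appendix $k\ge1$ is an integer and $q=1+k/2$. For a scalar $t=1+a>0$, write $\Omega_k(t)=K_q(t)e^{-J(t)}$. For $t\ne1$, define $\lambda(t)$ by writing the coefficient of the optimal test as $d=a(1+\lambda t)/t$. Then
$$\Omega_k\ge1=\Omega_k(1),\qquad(\log\Omega_k)'=\lambda a/2.$$

**Lemma D.1 (Riccati equation).** *For $0<t<k+1$ with $t\ne1$, we have $a(k\lambda t-2)>0$ and*
$$at^2\lambda'=\frac{a(1+\lambda t)^2(2-\lambda at)}{k\lambda t-2}-1-\lambda t^2.\tag{14}$$

*Proof.* In this range $c=q-a(1+\lambda t)/2$ is positive. Gaussian integration by parts gives
$$a=\frac k2\,\mathbb E_\mu[dg^2/X]=k(1-c\,\mathbb E_\mu X^{-1}).$$
Write $X=\frac d2(g^2-b)$, so that $b=t-2q/d\ne0$. The law $\mu$ depends only on $b$ and the sign of $d$. Differentiating $t=\mathbb E_\mu g^2$ in $b$ gives
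$$h:=\frac{dt}{db}=-\frac k2\operatorname{Cov}_\mu(X,X^{-1})=\frac k2\big(q\,\mathbb E_\mu X^{-1}-1\big)=\frac{a(k\lambda t-2)}{4c}.$$
The covariance is negative. So $h>0$, and $b$ and $d$ are $C^1$ in $t$. Differentiating $b=t-2q/d$ now gives
$$d'=\frac{d^2(1-h)}{2qh}=\frac{d^2(2-\lambda at)}{a(k\lambda t-2)}.$$
Since also $d'=t^{-2}+\lambda+a\lambda'$, this is (14). ∎

**Lemma D.2 (A strong coordinate).** *For $0<a<k$, we have $\Omega_k(1+a)^2\ge1+4a^2/(5k)$.*

*Proof.* By integration, it suffices to show $\lambda>\bar\lambda:=2/(a^2+5k/4)$. For $a\le1/4$ this follows from $\lambda>2/(kt)$.

At a first point of equality we would have $(\lambda-\bar\lambda)'\le0$. At that point $\bar\lambda'=-a\lambda^2$ and
$$\frac{a(2-\lambda at)}{k\lambda t-2}=\frac{a(5k/4-a)}{a(k-a)-k/4}>\frac54,$$
the denominators being positive by Lemma D.1. Then (14) gives
$$at^2(\lambda-\bar\lambda)'>\tfrac54(1+2\lambda t)-1-\lambda t^2+(\lambda at)^2=(\tfrac12-\lambda at)^2+\tfrac32\lambda t>0,$$
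a contradiction. ∎

**Lemma D.3 (A weak coordinate).** *For $0<u<1$,*
$$\log\Omega_k(1-u)\ge\frac{u^2/2}{k+10u/3}.$$

*Proof.* Put $t=1-u$. If $\lambda(t)=0$, then $0_k\oplus t$ is $(0,1)$-stationary with $L(x)=1/(1-x)$. This has no zero in $(0,t)$, contrary to Lemma B.1. So $\lambda$ has a fixed sign on $(0,1)$. The sign is positive because $\Omega_k\ge\Omega_k(1)$.

Define $r(u)$ by $v:=2/\lambda=k+ur$. Lemma D.1 gives $u(k+r)=v-kt>0$. With primes now denoting $d/du$, equation (14) reads
$$2ut^2v'=v^2+2t^2v-\frac{(v+2t)^2(v+ut)}{k+r}.$$
Use $k+r=v+tr$ and $v'=r+ur'$ to obtain
$$2u^2t(k+r)\,r'=v^2(r-5)+t\mathcal E.$$
Here, with $p=r-2$,
$$\begin{aligned}\mathcal E&=3v^2+2v(tr-2-2u)-4ut-2ur(k+r)\\&=3k^2+2k(1+u)p+u^2p^2-4up-12u.\end{aligned}$$
If $r\ge5$, then $\mathcal E\ge3+2tp+u^2p^2-12u\ge9t^2$.

Suppose $r(u_0)>5$. Then $r$ increases on $[u_0,1)$. Since $v\ge u(k+r)$, we have $r'\ge(r-5)^2/(2t)$ there. Integrating gives
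$$\frac1{r(u_0)-5}\ge\int_{u_0}^1\frac{du}{2(1-u)}=\infty,$$
which is impossible. Hence $r\le5$, and
$$\log\Omega_k(1-u)\ge\int_0^u\frac{x\,dx}{k+5x}.$$
Jensen's inequality for the density $2x/u^2$ on $[0,u]$ completes the proof. ∎

**Lemma D.4 (Removing a weak coordinate).** *For $0<t\le1$ and $s>0$, we have $K_q(t,s)\ge e^{J(t)}K_{q+1/2}(s)$.*

*Proof.* The case $t=1$ follows from (2). For $t<1$, the optimal test for $K_q(t)$ has $d<0$, since otherwise $\mathbb E_\mu g^2\ge1$. So it is a positive multiple of $x_0-g^2$ with $x_0>t$. For $x>0$,
$$\chi(x):=\mathbb E(x-g^2)_+^q=\frac{x^{q+1/2}}{\sqrt{2\pi}}\int_{-\infty}^0e^{w/2}(1-e^w)^q\exp\big(-\tfrac12e^{w+\log x}\big)\,dw.$$
The integrand is jointly log-concave in $(w,\log x)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $\log\chi$ is concave in $\log x$. Its slope $p$ at $x_0$ lies in $[q,q+\frac12]$, since $\chi/x^q$ increases and $\chi/x^{q+1/2}$ decreases. The tangent bound gives $\chi(x)\le\chi(x_0)(x_+/x_0)^p$ for all real $x$.

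Let $X$ be any test in the second variable with $\mathbb E_sX=x_0$. Testing with $X-g_1^2$ gives
$$K_q(t,s)\ge\frac{(x_0-t)^q}{\mathbb E\chi(X)}\ge K_q(t)\,\frac{x_0^p}{\mathbb EX_+^p}.$$
Hence $K_q(t,s)\ge K_q(t)K_p(s)$. Now apply both parts of (2). ∎

## E. Six Weak Directions Give the Lower Bound

**Lemma E.1.** *For integers $k\ge0$, the ratio $\rho_k=\beta_k/(1+\sqrt k)$ satisfies $\rho_k\ge\rho_6=c_*$. Also $\beta_k^2>\pi(k+2)/e^2$.*

*Proof.* The second claim is Stirling's lower bound. The first seven ratios, rounded to five places, are

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\rho_k$ | 1 | 0.59651 | 0.56297 | 0.55167 | 0.54734 | 0.54591 | 0.54588 |

For real $k\ge6$, the standard bound $\Gamma'(q+1)/\Gamma(q+1)>\log q+\frac1{2q}-\frac1{12q^2}$ gives
$$2\frac d{dk}\log\beta_k>\frac1{k+2}-\frac1{3(k+2)^2}\ge\frac1{k+2.4}>\frac1{k+\sqrt k}=2\frac d{dk}\log(1+\sqrt k).$$
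So $\rho_k$ increases for $k\ge6$. ∎

**Theorem E.2.** *If $T\in[0,\infty)^n$ and $\operatorname{tr}T\le n$, then $\Phi(T)\ge c_*(1+F)$. The inequality is strict for positive $T$ of trace $n$.*

*Proof.* By Lemma A.1, $\Phi/(1+F)$ has a minimizer $T=0_k\oplus T'$ on this compact set. If $T'$ is empty or equals $\mathbf 1$, the minimum is $\rho_k\ge c_*$. Otherwise Lemma B.2 applies with $\Theta=1+F$ and $m=1$. It gives
$$c>0,\qquad\lambda=\frac2{F(1+F)},\qquad\frac{1-\vartheta}\lambda=\frac F2.$$

Suppose $T$ has an eigenvalue in $(0,1)$, and let $t$ be the smallest. By Lemma B.1, $L$ vanishes in $(0,t)$ and is positive on $[t,1)$. By (9) there is no other eigenvalue in $(0,1)$, and by Lemma B.2, $t$ is simple. If there is no eigenvalue in $(0,1)$, set $t=1$. In either case put $u=1-t$.

*Case 1: some eigenvalue exceeds one.* Let $s=1+a$ be the smallest such eigenvalue, and put $N=k+u^2$. Since $1$ and $s$ are right nodes, $L(t_0)=0$ for some $t_0\in(1,s)$. Discarding negative terms in (8) gives
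$$\frac{\lambda Ns}2\ge\frac{\lambda Nt_0}2>2+\frac F{2(t_0-1)}>2+\frac F{2a}.$$
Put $x=a/F\le1$. Since $F^2\ge N+a^2$,
$$\frac{\lambda Ns}2=\frac N{F^2}\Big(a+\frac{F-a}{1+F}\Big)\le\frac{\sqrt N}2+1-x.$$
Together these give $\sqrt N/2>1+x+1/(2x)\ge1+\sqrt2$. Thus $N>23$, and $k\ge23$.

For $1<y\le1+F$ we have $\lambda y\le2/F<1$. Differentiating (8) gives
$$L'(y)\ge\lambda^2\Big(\frac N{2(1+\lambda y)^2}-1\Big)>0.$$
So $L>0$ on $[s,1+F]$. By (9) and Lemma B.2, $s$ is the only eigenvalue above one, and it is simple.

The trace constraint gives $a<\ell:=k+1$. Also $F^2\le\ell+a^2$. Lemmas D.4 and D.2 now yield
$$\Phi(T)^2\ge\beta_k^2\,\Omega_\ell(s)^2\ge\beta_k^2\,\frac{5\ell+4a^2}{5\ell}\ge\beta_k^2\,\frac{\ell+4F^2}{5\ell}.$$
By Cauchy–Schwarz, $(1+F)^2\le(\ell+4F^2)(1/\ell+1/4)$. Therefore
$$\frac{\Phi(T)^2}{(1+F)^2}\ge\frac{4\beta_k^2}{5(k+5)}>\frac{4\pi}{5e^2}\cdot\frac{25}{28}>0.3>c_*^2.$$

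*Case 2: no eigenvalue exceeds one.* Now $0<u<1$ and $F^2=k+u^2$. By (13), the inequality $L(t)>0$ reads
$$\frac F{2u}>1+\frac{1-\lambda kt/2}{1+\lambda t}.$$
The last fraction is positive, because $\lambda k/2\le\vartheta<1$. Hence $F>2u$, and so $k\ge1$. It follows that $2/\lambda=F^2+F\ge k+2u$, which makes the same fraction at least $u$. Thus
$$F>2u(1+u).\tag{15}$$

We also have
$$\log\frac{1+F}{1+\sqrt k}\le\frac{u^2}{(F+\sqrt k)(1+\sqrt k)}\le\frac{u^2/2}{k+\sqrt k+u^2/4},$$
where the last step uses $(F-\sqrt k)(1+\sqrt k)\ge u^2/2$. Combining this with Lemma D.3 gives
$$\log\frac{\Phi(T)}{(1+F)\rho_k}\ge\frac{u^2}2\Big[\frac1{k+10u/3}-\frac1{k+\sqrt k+u^2/4}\Big].\tag{16}$$
There are three possibilities.

- If $u\ge2/3$, then (15) gives $\sqrt k>\frac{\sqrt{91}}3u>\frac{19}6u\ge\frac{10}3u-\frac{u^2}4$. The right side of (16) is nonnegative.
- If $u<2/3$ and $k\ge5$, then $10u/3<20/9<\sqrt k$. The right side is again nonnegative.
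- If $u<2/3$ and $k\le4$, the right side is at least $-\frac29\big[(k+\sqrt k)^{-1}-(k+20/9)^{-1}\big]$. For $k=1,2,3,4$ this exceeds $-0.043$, $-0.013$, $-0.005$ and $-0.002$, respectively. The table in Lemma E.1 then gives $\Phi/(1+F)>0.546>c_*$.

The minimum is therefore at least $c_*$ in every case.

Finally, suppose that equality held at a positive $T$ of trace $n$. That point would be a minimizer, and it would differ from $\mathbf 1$, where the ratio is one. Lemma B.2 excludes this. ∎

Theorems C.2 and E.2, together with Lemma C.1 and Section 3.1, prove Theorem 3.1.

## F. The Exact Prefactor

For $b\in\mathbb R^n$, let $p_b$ be the density of $Z_b=\frac12\sum b_i(g_i^2-1)$. All implied constants below are absolute.

**Lemma F.1.** *If $0<\|b\|_\infty\le\|b\|_2/8$, then*
$$\sqrt\pi\,\|b\|_2\,p_b(x)=1+O\big((\|b\|_\infty+|x|)/\|b\|_2\big).$$

*Proof.* Scale so that $\|b\|_2=1$. At frequency $y$, the characteristic function of the $i$th summand differs from $e^{-b_i^2y^2/4}$ by $O(|b_iy|^3)$. Both have modulus at most
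$$(1+b_i^2y^2)^{-1/4}\le(1+y^2/64)^{-16b_i^2},$$
by Bernoulli's inequality. By telescoping, the two products differ by $O(\|b\|_\infty|y|^3(1+y^2/64)^{-15})$. Fourier inversion gives $p_b(x)=\pi^{-1/2}e^{-x^2}+O(\|b\|_\infty)$, which implies the claim. ∎

*Proof of Theorem 3.3.* Put $\Lambda=\|T\|_{\rm op}\ge1$, so that $\|a\|_\infty\le\Lambda$. When $F/\Lambda$ is bounded, the claim follows from (4). We may thus assume that $F/\Lambda$ exceeds a large absolute constant.

Taking $y=a$ in (7) and applying Lemma F.1 gives
$$\frac1{\Phi(T)}\le\mathbb E[(1+Z_a)_+e^{-Z_a}]=\frac e{\sqrt\pi F}\big(1+O(\Lambda/F)\big).$$
This is the required lower bound.

For the upper bound, let $X=\frac12\sum d_ig_i^2$ be the optimal test, with $\mathbb E_TX=1$. Some $d_i$ is positive, and $\mathbb EX\le1/K_1(T)<1/2$. Hence there is $s\in(0,1/\max d_i)$ such that the covariance $\Sigma_i=(1-sd_i)^{-1}$ satisfies $\mathbb E_\Sigma X=1/2$. Put $b=\Sigma-\mathbf 1$. Then $\sum b_i=s$.

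We first show that $\Sigma$ is close to $T$. Let
$$\eta=\min\{1,F/\|\Sigma-T\|_2\},\qquad U=T+\eta(\Sigma-T).$$
Then $\operatorname{tr}U\ge n$, $\|U-\mathbf 1\|_2\le2F$ and $\mathbb E_UX\ge1/2$. Theorems E.2 and C.2 give
$$c_*(1+F)e^{J(T)}\le K_1(T)\le2K_1(U)\le2(1+2F)e^{J(U)}.$$
Thus $J(T)-J(U)\le\log(4/c_*)<2$.

On the other hand, with coordinatewise division, convexity of $J$ gives
$$\begin{aligned}J(T)-J(U)&=J(T/U)+\eta\,\nabla J(U)\cdot(T-\Sigma)\\&\ge J(T/U)+\eta\,\nabla J(\Sigma)\cdot(T-\Sigma)=J(T/U)+\eta s/2.\end{aligned}$$
The bound $J(T/U)\le2$ confines the ratios $U_i/t_i$ to a fixed compact subinterval of $(0,\infty)$. It follows that $\sum(U_i/t_i-1)^2=O(1)$, so $\|U-T\|_2=O(\Lambda)<F$. This forces $\eta=1$. Hence $s\le4$ and $\|b-a\|_2=O(\Lambda)$.

Changing measure to $N(0,\Sigma)$, with $Y=Z_b+s/2$, and applying Lemma F.1 gives
$$\frac1{K_1(T)}=\mathbb EX_+=\frac{\sqrt{\det\Sigma}}s\,\mathbb E[Y_+e^{-Y}]=\frac{\sqrt{\det\Sigma}}{s\sqrt\pi F}\big(1+O(\Lambda/F)\big).$$
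Since $\sum t_i/\Sigma_i=n-2s$, we have $\det T/\det\Sigma\le e^{-2s}$. Consequently
$$\Phi(T)\le se^{-s}\sqrt\pi F\big(1+O(\Lambda/F)\big)\le\frac{\sqrt\pi}eF+O(\Lambda).\qquad∎$$
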